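# Black-Box Reductions to Non-Negative Shortest Paths: A Deterministic Lower Bound and Strong-Diameter Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashvinkumar et al. (ESA 2024) reduce negative-weight single-source shortest paths (SSSP) to $n^{o(1)}$ calls to an oracle for non-negative weights. Their main tool is a randomized directed low-diameter decomposition (LDD) with a weak-diameter guarantee. They ask whether it can be made deterministic, and whether the guarantee can be made strong. For polynomially bounded integer weights, we prove the following.

* **Black-box reductions need randomness.** Suppose a deterministic algorithm sees the edges only through SSSP calls on $O(n)$ copies of the input vertices, where each arc length is an arbitrary function of the corresponding input edges. Then it needs $\Omega(\sqrt{n/\log n})$ calls to solve negative-weight SSSP, to sort a DAG topologically, to find strongly connected components, or to compute an LDD of diameter at most $n/32$ that cuts at most $1/20$ of the edges. The first three tasks take $n^{o(1)}$ randomized calls.
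* **With randomness, strong diameter is achievable.** Polylogarithmically many calls give a directed LDD whose clusters have diameter at most $d$ in their own induced subgraphs. An edge $e$ is cut with probability $O(w(e)\log n\log\log n/d)+n^{-c}$, for any chosen constant $c$. This gives a near-linear-time sequential algorithm, and parallel, distributed and quantum algorithms.

The lower bound uses dense graphs. It does not cover algorithms with other access to the input, such as the ability to count edges.

## 1 Introduction

In single-source shortest paths (SSSP) we are given a directed graph $G=(V,E,w)$ and a source, and we must find the distance from the source to every vertex. Throughout, $G$ has $n$ vertices and $m$ edges, weights are polynomially bounded integers, and $\tilde O$ hides factors polylogarithmic in $n$.

Bernstein, Nanongkai and Wulff-Nilsen [5] solved SSSP with negative weights in randomized near-linear time. Ashvinkumar et al. [1] turned that algorithm into a reduction that makes $n^{o(1)}$ calls to any algorithm for non-negative weights. Fischer et al. [10] lowered the overhead to polylogarithmic. Such reductions are useful because they carry over between models. The one in [1] gives parallel, distributed and quantum algorithms at once.

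These reductions are randomized. In the sequential model, randomness has since been removed by Haeupler, Jiang and Saranurak [13] and by Li [15]. Those algorithms interleave a long sequence of small searches, so they do not give reductions with few calls.

The randomness in [1] enters through a directed *low-diameter decomposition* (LDD). This is a small set of edges whose removal leaves only strongly connected components (SCCs) of diameter at most $d$. The LDD of [1] takes $\tilde O(1)$ calls and cuts an edge $e$ with probability roughly $w(e)\log^2 n/d$; we say that its *loss* is $O(\log^2 n)$. Its diameter is *weak*: a short path between two vertices of a cluster may leave the cluster. Section 4.5 of [1] asks for strong diameter, for loss $O(\log n)$, and for a deterministic version.

We answer the first question positively, with loss $O(\log n\log\log n)$. We answer the third negatively for black-box algorithms, and show that the obstruction applies to negative-weight SSSP itself.

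**Main Results.** A *black-box algorithm* has unlimited computation, but learns about edges only from non-negative SSSP calls. A *$k$-fold call* runs on at most $kn$ copies of input vertices. The length of an arc between two copies may be any polynomially bounded function of the input edges between the two vertices. Definition 3 makes this precise.

**Theorem 1 (Deterministic lower bound).** *A deterministic black-box algorithm needs $\Omega\big(\tfrac1k\sqrt{n/\log n}\big)$ $k$-fold calls for each of the following tasks.*

1. *Solving negative-weight SSSP, even on DAGs with weights in $\{-1,0\}$.*
2. *Sorting a DAG topologically.*
3. *Deciding whether a graph is acyclic, and hence finding SCCs or detecting a negative cycle.*
4. *For a given integer $1\le d\le n/32$ and unit weights, finding a set $Z$ of ordered pairs such that $|Z\cap E|\le m/20$ and every SCC of $G\setminus Z$ has weak diameter at most $d$.*

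The randomized reduction of [1] is a black-box algorithm with $n^{o(1)}$ calls and $k=O(1)$; see Section 2.1. So no replacement for its LDD can derandomize it within this model, even if the oracle graphs are allowed to grow by a factor $n^{o(1)}$.

An *ordered partition* $(V_1,\dots,V_z)$ of $V$ *cuts* the edge $(u,v)$ if $u\in V_i$, $v\in V_j$ and $i>j$.

**Theorem 2 (Strong-diameter decomposition).** *Let $c$ be a constant. Let $G$ have non-negative weights, and let $d$ be a polynomially bounded positive integer. A randomized algorithm makes $\tilde O(1)$ calls to non-negative SSSP with a virtual source and returns an ordered partition such that:*

* *every $G[V_i]$ has diameter at most $d$;*
* *every edge $e$ is cut with probability at most $O\big(w(e)\log n\log\log n/d\big)+n^{-c}$.*

*The algorithm can be implemented with:*

* *$\tilde O(m+n)$ sequential time;*
* *$\tilde O(W+m+n)$ work and $\tilde O(S)$ span, if a call takes work $W$ and span $S$;*
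* *$\tilde O(T+\sqrt n+D)$ CONGEST rounds, if a call takes $T$ rounds and the network has hop-diameter $D$;*
* *$\tilde O(Q)$ quantum queries, if a call takes $Q$ queries and, in the list model, both in-lists and out-lists are available.*

With the oracles of [8, 16], this gives $\tilde O(m+n)$ work and $n^{1/2+o(1)}$ span, or $(n^{2/5}D^{2/5}+\sqrt n+D)n^{o(1)}$ rounds. If all weights are set to zero, Theorem 2 returns the SCCs in topological order with high probability. Tasks 2 and 3 therefore take polylogarithmically many randomized calls, but polynomially many deterministic ones.

### 1.1 Relation to Earlier Work

**Previous Work.** Bringmann, Fischer, Haeupler and Latypov [7] showed that directed LDDs with loss $O(\log n\log\log n)$ exist, following ideas of Seymour [17]. Li [14] and Haeupler, Hladík, Wang and Zhang [12] reach this loss in near-linear time. To our knowledge, all earlier near-linear-time or oracle-based algorithms with a per-edge cutting probability guarantee only weak diameter. Strong diameter can be obtained in polynomial time by recomputing balls after every cut, in the manner of [6]. The path covers of [13] have strong diameter, but their clusters overlap.

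**Our Results.** The new ingredient in Theorem 2 is the procedure CoreStep of Section 5.2. The remaining ingredients are adapted from earlier work:

* the distinction between light and heavy vertices is from [5, 1];
* the stages with doubly exponential sample sizes in LightStep follow [7, 12, 14];
* truncated exponential radii are from Bartal [3];
* size estimation by sampling is from Cohen [9].

We know of no earlier lower bound for reductions from negative to non-negative weights. Adversary arguments against deterministic OR queries on graphs appear in [2]. Our union bound over distance thresholds resembles the analysis of adversarially robust sampling by Ben-Eliezer and Yogev [4].

### 1.2 Organization

Section 2 defines the model and gives three basic tools. Section 3 explains the ideas. Sections 4 and 5 prove Theorems 1 and 2, and can be read independently.

## 2 Definitions and Preliminaries

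For $U\subseteq V$, we write $\operatorname{dist}_U$ for distance in $G[U]$. The distance from or to a set is the minimum over its members. We write
$$\operatorname{Ball}_U(x,a)=\{v\in U:\operatorname{dist}_U(x,v)\le a\}$$
for an out-ball; in-balls are out-balls of the reversed graph. "With high probability" (w.h.p.) means with probability at least $1-n^{-c'}$ for an arbitrarily large constant $c'$. The symbol $n$ always refers to the original input, and is assumed to be large.

### 2.1 Models of Computation

The *state* of a pair $\{u,v\}$ records which of $(u,v)$ and $(v,u)$ are edges, together with their weights.

**Definition 3 (Black-box algorithm).** Fix $M=n^{O(1)}$. A *$k$-fold call*, for $k\ge1$, consists of:

* a directed graph with at most $kn$ nodes, no parallel arcs, and a source node;
* an *owner* $o(x)\in V$ for every node $x$;
* for every arc $(x,y)$, a function from the state of $\{o(x),o(y)\}$ to a length in $\{0,\dots,M\}\cup\{\infty\}$. The function is constant if $o(x)=o(y)$.

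The call returns all distances from the source node. A *black-box algorithm* knows $V$, makes calls adaptively, and may compute without restriction between calls.

We use "node" and "arc" for the graph of a call, and "vertex" and "edge" for the input. One $O(1)$-fold call can do each of the following.

* It can run SSSP with a virtual source on a reweighted, reversed or restricted copy of $G$, with any known extra edges.
* It can perform a Bellman–Ford step, even with negative weights. Use two layers and add a large constant to the arcs between them.
* It can find the connected components of a subgraph selected by a rule on edges. Give selected edges length $0$ in both directions, and give the source arc to each vertex a length equal to its identifier.
* It can read the weights of $n$ chosen pairs.

The quantum version of the algorithm in [1] touches edges only through SSSP calls and minimum finding over edges. It is therefore a randomized black-box algorithm. Our parallel, CONGEST and quantum models are those of [1].

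### 2.2 Three Tools

Let $\operatorname{Exp}_\Delta(p)$ be the exponential distribution with rate $p$, conditioned on lying in $[0,\Delta]$.

**Lemma 4.** *Let $Y\sim\operatorname{Exp}_\Delta(p)$, and suppose $\varepsilon=e^{-p\Delta}\le1/2$. For all real $t$ and $w\ge0$,*
$$\Pr[t\le Y\le t+w]\le pw\,\big(\Pr[Y\ge t]+2\varepsilon\big).$$

*Proof.* The density at $y\in[0,\Delta]$ is $pe^{-py}/(1-\varepsilon)=p\big(\Pr[Y\ge y]+\varepsilon/(1-\varepsilon)\big)$. Integrate over $[t,t+w]\cap[0,\Delta]$. ∎

**Lemma 5 (SizeTest).** *Given $X\subseteq U$, a radius $a$ and $\sigma>0$, the procedure $\mathrm{SizeTest}(X,a,\sigma)$ makes $O(\log n)$ calls and marks some vertices of $U$. W.h.p., $|\operatorname{Ball}_U(x,a)\cap X|$ is at most $\sigma$ for every marked $x$, and exceeds $6\sigma/7$ for every unmarked $x$.*

*Proof.* One call on the reversed graph determines which balls meet a given set. If $\sigma<1$, mark the vertices whose balls miss $X$.

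Otherwise, sample each vertex of $X$ with probability $1-e^{-1/\sigma}$. A ball containing $b$ vertices of $X$ misses the sample with probability $e^{-b/\sigma}$. By a Chernoff bound, $O(\log n)$ repetitions distinguish a probability of at least $e^{-6/7}$ from one of at most $e^{-1}$. ∎

**Lemma 6 (FirstBall).** *Let centers in $U$ be given with polynomially bounded radii. With $\tilde O(1)$ calls we can draw a uniformly random order of the centers and, w.h.p., find for every $v\in U$ the first center whose ball contains $v$, if there is one.*

*Proof.* Round the radii $R_x$ down to integers, and let $R$ be a polynomial upper bound on them. Give the centers independent uniform ranks in $\{0,\dots,B-1\}$, where $B$ is a large polynomial. W.h.p. the ranks are distinct.

Consider any subset of the centers. Multiply all edge weights by $B$, and join a virtual source to each chosen $x$ by an arc of length $B(R-R_x)+\operatorname{rank}(x)$. A vertex lies in a chosen ball exactly when its distance is less than $B(R+1)$. In that case its distance modulo $B$ is the rank of a chosen center whose ball contains it.

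For each $0\le j\le\log_2 n$, call a center *$j$-early* if its rank is less than $CB\,2^{-j}\ln n$, where $C$ is a large constant. Run the above call $O(\log^2 n)$ times, each time choosing every $j$-early center independently with probability $1/\ln n$. Every vertex keeps the least rank that it sees.

Suppose $v$ lies in between $2^j$ and $2^{j+1}$ balls. W.h.p. at least one and at most $O(\log n)$ of their centers are $j$-early. Each repetition then chooses the first of these centers, and none of the others, with probability $\Omega(1/\log n)$. So w.h.p. $v$ sees the first one. ∎

## 3 High Level Overview

### 3.1 Overview of the Decomposition in [1]

A vertex is *light* if its in-ball or out-ball of radius $\Theta(d)$ misses a constant fraction of the graph. Otherwise it is *heavy*. The algorithm of [1] finds the light vertices by sampling, cuts random balls around them, and recurses. The remaining heavy vertices form one cluster, because the out-ball of any one of them meets the in-ball of any other.

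### 3.2 Challenges & Solutions

**Obstacle 1: A single call is adaptive.** To keep a topological order hidden, an adversary can declare that a few vertices come first and have edges to all the others. These *hubs* answer every broad search. Narrow searches can be answered by saying that no edge exists. However, an SSSP call is a long sequence of dependent searches. Its graph can detect the hubs and direct later searches away from them.

Our adversary therefore chooses hubs while it runs Dijkstra's algorithm on the call. Whenever a node is settled, a fresh coin decides whether its owner becomes a hub. By then, the best value that each outgoing arc can offer is already determined. So each node is reached through a hub before many of its incoming arcs have been denied. With coin bias $p$, a call uses up about $pkn$ vertices and $kn\log n/p$ pairs. Balancing these against the supply of $n$ vertices and $n^2$ pairs gives the bound.

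**Obstacle 2: Cutting destroys the paths inside a cluster.** The short paths between heavy vertices may pass through the balls that were removed. Removing the vertices that become distant can make further vertices distant. This cascade can continue for too many steps to follow with few calls.

We keep a *core* that has small strong diameter and from which nothing is ever removed. Every other vertex is undecided. While many undecided vertices are far from the core, we trim them away. When few are far, we absorb all vertices that are close to the core in both directions. This makes their paths permanent, so the cascade can continue only among the few that remain.

Round $t$ divides our bound on the number of undecided vertices by $t+1$, and increases the radius by about $d/(t\log\log n)$. An edge that leaves in round $t$ is charged about $t\log(t+1)\cdot w(e)\log\log n/d$ in cutting probability. Its recursive instance is smaller by a factor of at least $t!$, which pays for this charge.

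## 4 The Deterministic Lower Bound

We prove Theorem 1. Fix a deterministic algorithm that makes at most $T\ge1$ calls, each $k$-fold. We may assume $k\le n$. Put
$$\lambda=\ln\big(4kn(knM+1)\big)=O(\log n),\qquad p=\frac1{32kT},\qquad j=\lceil\lambda/p\rceil .$$
We show that the algorithm fails if
$$1056\,k^2T^2\lambda\le n. \tag{1}$$

### 4.1 The Adversary

Every pair $\{u,v\}$ will end in one of three states: *empty*, only $(u,v)$, or only $(v,u)$. For task 1, edges out of vertex $1$ have weight $0$ and all others have weight $-1$. For the other tasks all edges have the same weight.

A pair is *open* until the adversary fixes its state. A *completion* assigns one of the three states to every open pair. Initially all vertices are *free* and all pairs are open. The adversary has three moves.

* *Promote a free vertex $h$ to the front:* fix every open pair $\{h,v\}$ as the edge $(h,v)$.
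* *Promote a free vertex $h$ to the back:* fix every open pair $\{h,v\}$ as the edge $(v,h)$.
* *Deny an open pair:* fix it as empty.

A promoted vertex is no longer free. The adversary begins by promoting vertex $1$ to the front.

**Observation 7.** *Open pairs join free vertices, and no fixed edge joins two free vertices. List the front vertices in order of promotion, then the free vertices, then the back vertices in reverse order of promotion. Every fixed edge goes forward in this list. Hence, in any completion, all cycles and all paths between free vertices use only open pairs.*

To answer a call, the adversary simulates Dijkstra's algorithm. Let $\operatorname{dist}(x)$ be the value at which node $x$ is settled. An arc $(x,y)$ is *open* if the pair $\{o(x),o(y)\}$ is open. For $x$ settled and $y$ unsettled, the *key* of $(x,y)$ is $\operatorname{dist}(x)$ plus the least length that the arc has in any completion.

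> **Algorithm 1: Answer**
>
> Whenever a node $x$ with a free owner is settled, flip a fresh coin. Promote $o(x)$ to the front with probability $p$, promote it to the back with probability $p$, and otherwise do nothing.
>
> 1. Settle the source node at value $0$.
> 2. While some arc has a finite key:
>    * Choose an arc $(x,y)$ of least key. Among ties, prefer one that is not open.
>    * If the arc is not open, settle $y$ at that key.
>    * If it is open, deny its pair and charge the denial to $y$.
> 3. Return the settled values, and $\infty$ for all other nodes.

The coins serve only to show that a good answer exists. The algorithm is deterministic, so the adversary can choose their outcomes after seeing the call.

### 4.2 Analysis

**Lemma 8.** *For every outcome of the coins, Algorithm 1 terminates, and its answer is correct for every completion that remains possible when it ends.*

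*Proof.* Each iteration settles a node or fixes a pair. Fixing a pair can only raise keys, and lengths are non-negative. So the keys chosen in Step 2 are non-decreasing.

Fix a completion, and let $\ell$ be its arc lengths. Every settled node other than the source was settled through an arc whose length was already determined. Its value is therefore the length of a path.

Now take any arc $(x,y)$ with $x$ settled. We claim that $\operatorname{dist}(y)\le\operatorname{dist}(x)+\ell(x,y)$.

* If $y$ was settled before $x$, then $\operatorname{dist}(y)\le\operatorname{dist}(x)$.
* If $y$ was settled after $x$, then $\operatorname{dist}(y)$ was at most the key of $(x,y)$ at that time, which is at most $\operatorname{dist}(x)+\ell(x,y)$.
* If $y$ was never settled, then $\ell(x,y)=\infty$.

So no path is shorter than the returned value. ∎

**Lemma 9.** *For some outcome of the coins, Algorithm 1 makes at most $8pkn$ promotions and at most $jkn$ denials.*

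*Proof.* The expected number of promotions is at most $2pkn$. By Markov's inequality, it exceeds $8pkn$ with probability at most $1/4$.

Consider the moment when a node $x$ has been settled and its coin has not yet been flipped. Let $(x,y)$ be an arc that is open at that moment and has a finite key, and call this key $t(x,y)$. The key keeps this value for as long as the arc stays open. The arc is *benign* if the empty state attains its least length, and *demanding* otherwise. Every denial in Step 2 is made at a benign or a demanding arc.

At most one denial charged to $y$ is made at a benign arc. Indeed, after that denial the arc still has least key and is no longer open. By the tie rule, $y$ is settled before any further denial.

For a demanding arc, one of the two orientations attains the least length. The owner of $x$ is free, since the arc is open. So with probability at least $p$, the coin of $x$ fixes the pair in a state that attains the least length. In this case we call the arc *lucky*. A lucky arc is not open and has key $t(x,y)$.

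For a node $y$ and an integer $0\le t\le knM$, list the demanding arcs $(x,y)$ with $t(x,y)\le t$, in the order in which their tails are settled. Each tail contributes at most one arc. Whether it contributes is determined before its coin is flipped. Hence the probability that the list has at least $j$ entries, of which the first $j$ are all unlucky, is at most $(1-p)^j\le e^{-\lambda}$. A union bound shows that, with probability at least $3/4$, this happens for no choice of $y$ and $t$.

Suppose that $j$ denials at demanding arcs are charged to $y$, and let $t$ be the key at the last of them. The chosen keys are non-decreasing, so all $j$ arcs are on the list for $(y,t)$ at that moment. No arc on the list so far is lucky, since Step 2 would have preferred it to the arc being denied. So the first $j$ entries of the list are unlucky.

Thus, with probability at least $3/4$, every node is charged at most $(j-1)+1=j$ denials. Both bounds hold together with probability at least $1/2$. ∎

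### 4.3 Completing the Lower Bound

*Proof of Theorem 1.* Answer every call using an outcome from Lemma 9. By Lemma 8, the algorithm has the same execution and the same output on every final completion.

At most $1+8pknT=1+n/4\le n/2$ vertices are promoted. By (1), the number of denials is at most
$$Tjkn\le Tkn(32kT\lambda+1)\le33k^2T^2\lambda n\le n^2/32.$$
For $n\ge8$, the number of open pairs is therefore at least
$$\frac{n^2}{8}-\frac n4-\frac{n^2}{32}\ge\frac{n^2}{16}.$$

*Tasks 1 and 2.* Choose an open pair $\{u,v\}$ and make all other open pairs empty. By Observation 7, both orientations of $\{u,v\}$ give DAGs. No order is topological for both.

In task 1 take vertex $1$ as the source, so that all distances are finite. One orientation forces the distance to $v$ to be smaller than the distance to $u$. The other forces the reverse. The output is wrong for one of them.

*Task 3.* For $n\ge16$ there are at least $n$ open pairs, so they contain an undirected cycle. Making all open pairs empty gives a DAG. Orienting that cycle consistently gives a graph with a directed cycle. The output is wrong for one of these two graphs.

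*Task 4.* Let $Z$ be the output, and suppose it is valid for all completions. Let $F$ be the digraph of ordered pairs $(u,v)\notin Z$ for which $\{u,v\}$ is open.

Suppose $F$ has a simple cycle of length at least $d+2\ge3$. Complete the input by making this cycle present and all other open pairs empty. The cycle lies in one SCC of $G\setminus Z$. By Observation 7, the distance in $G$ from a vertex of the cycle to its predecessor is at least $d+1$. This contradicts the diameter bound.

So every simple cycle of $F$ has length at most $d+1$. Run depth-first search on $F$, and order the free vertices by decreasing finishing time. An arc of $F$ that goes backward in this order leads from a vertex to one of its $d$ nearest proper ancestors. There are at most $nd$ such arcs.

Now complete the input by orienting every open pair backward in this order. Then
$$|Z\cap E|\ge n^2/16-nd\ge n^2/32\ge m/16>m/20,$$
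because $0<m\le n^2/2$. This is a contradiction.

In each case (1) must fail, so $T=\Omega\big(\frac1k\sqrt{n/\log n}\big)$. ∎

## 5 Strong-Diameter Decomposition

### 5.1 Algorithm Overview

Put $r=d/8$. The algorithm refines an ordered partition, starting from $(V)$. Singletons, and the cores produced below, are *finished*. One step replaces an unfinished part $U$, of size $N\ge2$, by an ordered partition of $U$.

> **Algorithm 2: Step$(U)$**
>
> 1. Run $\mathrm{SizeTest}(U,r,0.7N)$ on $G[U]$ and on its reverse.
> 2. If some vertex $h$ is marked in neither test, return $\mathrm{CoreStep}(U,h)$.
> 3. Otherwise one test marks a set $A$ with $|A|\ge N/2$. Return $\mathrm{LightStep}(U,A)$. If $A$ comes from the reversed graph, run LightStep on that graph and reverse the resulting order.

Until Section 5.4, we analyze an idealized algorithm in which the guarantees of Lemmas 5 and 6 always hold. Formally, any erroneous answer of these procedures is corrected before the algorithm continues.

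Fix an edge $e$ of $G[U]$. Let $N(e)$ be the size of the unfinished part that contains both its endpoints after the step. Set $N(e)=1$ if there is no such part. The *gain* of $e$ is
$$g(e)=\ln\big(N/N(e)\big).$$
We prove that both kinds of step satisfy
$$\Pr[\text{the step cuts }e]\le O\!\left(\frac{w(e)\log\log n}{d}\right)\mathbb E[g(e)]. \tag{2}$$
The gains of an edge over all steps sum to at most $\ln n$, which will give the theorem.

### 5.2 CoreStep

Let $\tau=O(\log n)$ be the least positive integer with $(\tau+1)!>n$. Let $H=\sum_{t=1}^{\tau}1/t=O(\log\log n)$, and define
$$N_t=\frac{0.8N}{t!},\qquad \delta_t=\frac r{tH},\qquad p_t=\frac{5\ln(t+1)}{\delta_t}.$$
The procedure maintains the core $S$ and the set $X\supseteq S$ of vertices that have not been trimmed.

> **Algorithm 3: CoreStep$(U,h)$**
>
> 1. Set $X\leftarrow U$ and $S\leftarrow\{v:\operatorname{dist}_U(h,v)+\operatorname{dist}_U(v,h)\le2r\}$.
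> 2. For $t=1,\dots,\tau$:
>    * **Trim.** While one of the following rules applies, apply it with a fresh $Y\sim\operatorname{Exp}_{\delta_t}(p_t)$.
>      * If more than $N_{t+1}/2$ vertices of $X$ have $\operatorname{dist}_X(S,v)>\delta_t$, remove $\{v\in X:\operatorname{dist}_X(S,v)>\delta_t-Y\}$ from $X$. Make it a part placed immediately before $X$.
>      * If more than $N_{t+1}/2$ vertices of $X$ have $\operatorname{dist}_X(v,S)>\delta_t$, remove $\{v\in X:\operatorname{dist}_X(v,S)>\delta_t-Y\}$ from $X$. Make it a part placed immediately after $X$.
>    * **Absorb.** Set $S\leftarrow\{v\in X:\operatorname{dist}_X(S,v)+\operatorname{dist}_X(v,S)\le2\delta_t\}$.
> 3. Declare $X$ finished.

Since $Y\le\delta_t$, no vertex of $S$ is ever trimmed.

**Lemma 10.** *Round $t$ starts with $|X\setminus S|\le N_t$ and makes at most $2(t+1)$ trims. At the end, $X=S$ and $G[S]$ has diameter at most $d$.*

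*Proof.* The vertex $h$ is unmarked in both tests. So its in-ball and out-ball of radius $r$ each contain more than $0.6N$ vertices. Their intersection has more than $0.2N$ vertices and lies in $S$. This gives the size bound for $t=1$.

Every trim in round $t$ removes more than $N_{t+1}/2$ vertices of $X\setminus S$. There are therefore at most $2N_t/N_{t+1}=2(t+1)$ trims. When trimming stops, all but at most $N_{t+1}$ vertices of $X$ are within $\delta_t$ of $S$ in both directions, and these are absorbed. This gives the size bound for $t+1$. Since $N_{\tau+1}<1$, we end with $X=S$.

For the diameter, consider an absorption that changes $S$ to $S'$, and let $v\in S'$. If $x$ lies on a shortest path from $S$ to $v$ in $G[X]$, then
$$\operatorname{dist}_X(S,x)+\operatorname{dist}_X(x,S)\le\operatorname{dist}_X(S,x)+\operatorname{dist}_X(x,v)+\operatorname{dist}_X(v,S)\le2\delta_t.$$
So the whole path lies in $S'$. The same holds for a shortest path from $v$ to $S$.

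The largest distance from $h$ within the core, and the largest distance to $h$, therefore each grow by at most $2\delta_t$. By the same argument, each is at most $2r$ after Step 1. Each ends at no more than $2r+2\sum_t\delta_t=4r$. The diameter is at most $8r=d$. ∎

The final assertion of Lemma 10 does not use the correctness of the marks.

**Lemma 11.** *CoreStep satisfies (2), and its unfinished parts have size at most $0.8N$.*

*Proof.* A part trimmed in round $t$ has size at most $N_t\le0.8N$. Since also $1\le0.8N$, we always have $g(e)\ge\ln1.25$.

Let $e=(u,v)$. Only a trim that starts with $u,v\in X$ can cut $e$. Condition on the history before such a trim, and let $t$ be its round. Suppose it uses the first rule; the second rule is symmetric.

The trim cuts $e$ exactly when it removes $v$ and keeps $u$. Put $b=\operatorname{dist}_X(S,v)$. If $b=\infty$, then $u$ is also unreachable from $S$, and $e$ is not cut. Otherwise $v$ is removed exactly when $Y>\delta_t-b$. Since $\operatorname{dist}_X(S,u)\ge b-w(e)$, keeping $u$ requires $Y\le\delta_t-b+w(e)$. Lemma 4 gives
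$$\Pr[\text{this trim cuts }e]\le p_tw(e)\Big(\Pr[\text{this trim removes an endpoint of }e]+2(t+1)^{-5}\Big). \tag{3}$$

At most one trim is the first to remove an endpoint of $e$. If that trim belongs to round $t$, then $N(e)\le N_t$. Hence
$$g(e)\ge\ln(t!/0.8)\ge\tfrac14\,t\ln(t+1).$$
The last inequality holds directly for $t=1$, and follows from $t!\ge t^{t/2}$ for $t\ge2$. On this event, therefore, $p_t\le20Hg(e)/r$.

Sum (3) over the trims and take expectations. Using the bound on the number of trims from Lemma 10,
$$\Pr[e\text{ is cut}]\le\frac{20Hw(e)}r\,\mathbb E[g(e)]+w(e)\sum_{t}\frac{4p_t}{(t+1)^4}.$$
The last sum equals $\frac{20H}r\sum_t t\ln(t+1)/(t+1)^4=O(H/r)$. Since $\mathbb E[g(e)]\ge\ln1.25$, this proves (2). ∎

### 5.3 LightStep

Let $s_0=10/7$, and let $s_i=2^{2^{i+1}}$ for $i\ge1$. Put $k_i=s_{i+1}^2$, and let $L=O(\log\log n)$ be the least index with $k_L\ge n$. Define
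$$\Delta=\frac r{L+1},\qquad a_i=r-i\Delta,\qquad \rho_i=\frac{2\ln k_i}\Delta .$$
All balls in this subsection are measured in $G[U]$, regardless of which vertices have been removed.

> **Algorithm 4: LightStep$(U,A)$**
>
> 1. Set $X\leftarrow U$ and $A_0\leftarrow A$.
> 2. For $i=0,\dots,L$:
>    * If $i\ge1$, let $A_i$ consist of the vertices of $A_{i-1}$ marked by $\mathrm{SizeTest}(X,a_i,N/s_i)$.
>    * Make each $x\in A_i$ a center independently with probability $q_i=\min(1,k_i/N)$. Give it radius $a_{i+1}+Y_x$, with a fresh $Y_x\sim\operatorname{Exp}_\Delta(\rho_i)$.
>    * Take the centers in uniformly random order. Each removes from $X$ the vertices in its ball. If there are any, they form a part placed immediately after $X$.
> 3. The remaining set $X$, if non-empty, is the first part.

Centers need not belong to $X$. Lemma 6 performs all removals of one stage with $\tilde O(1)$ calls.

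A center in stage $i$ has radius at most $a_i$ and has passed the size test. So every part removed in stage $i$ has size at most $N/s_i\le0.7N$.

**Lemma 12.** *In expectation, LightStep removes at least $N/3$ vertices from $X$.*

*Proof.* Fix $i<L$, and condition on the history before the centers of stage $i$ are drawn. We count pairs $(x,v)$ such that $x\in A_i$, $\operatorname{dist}_U(x,v)\le a_{i+1}$, and $v$ is still in $X$ after the stage.

Suppose $v$ is within distance $a_{i+1}$ from exactly $b$ vertices of $A_i$. It survives with probability at most $(1-q_i)^b$. If $q_i=1$, it contributes no pairs. Otherwise its expected contribution is at most $be^{-q_ib}\le N/(e\,k_i)$. So the expected number of pairs is at most $N^2/(e\,k_i)$.

Every $x\in A_i\setminus A_{i+1}$ belongs to more than $6N/(7s_{i+1})$ of these pairs. Therefore
$$\mathbb E\,|A_i\setminus A_{i+1}|\le\frac{N^2}{e\,k_i}\cdot\frac{7s_{i+1}}{6N}\le\frac N{2s_{i+1}}.$$
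Since $s_1=16$, these bounds sum to less than $N/16$. Thus $\mathbb E|A_L|\ge N/2-N/16\ge N/3$. Finally $q_L=1$, so every vertex of $A_L$ is a center in the last stage and is removed by the end. ∎

**Lemma 13.** *LightStep satisfies (2).*

*Proof.* Let $e=(u,v)$. If both endpoints remain in the final set $X$, then $g(e)\ge\ln(N/|X|)\ge1-|X|/N$. Otherwise $N(e)\le0.7N$, and so $g(e)\ge1/3$. In both cases $g(e)\ge\frac13(1-|X|/N)$. Lemma 12 then gives $\mathbb E[g(e)]\ge1/9$.

The edge is cut exactly when some center removes $u$ while $v$ stays in $X$. Consider the turn of a center $x$ in stage $i$. Condition on the earlier stages, on the centers of this stage and their order, and on the radii of the centers before $x$. Suppose that $u,v\in X$ at this point.

If $x$ cannot reach $u$, it does not cut $e$. Otherwise put $t=\operatorname{dist}_U(x,u)-a_{i+1}$. Then $x$ removes $u$ exactly when $Y_x\ge t$, and it also removes $v$ if $Y_x\ge t+w(e)$. Lemma 4 gives
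$$\Pr[x\text{ cuts }e]\le\rho_iw(e)\big(\Pr[x\text{ removes }u]+2k_i^{-2}\big).$$

At most one center removes $u$. If it does so in stage $i$, then $N(e)\le N/s_i$, and so $g(e)\ge\ln s_i$. We have $\ln k_i\le16\ln s_i$ for every $i\ge0$. On this event, therefore, $\rho_i\le32g(e)/\Delta$.

Stage $i$ has at most $k_i$ centers in expectation. Summing over all turns,
$$\Pr[e\text{ is cut}]\le\frac{32w(e)}\Delta\,\mathbb E[g(e)]+\frac{4w(e)}\Delta\sum_i\frac{\ln k_i}{k_i}.$$
The last sum is $O(1)$, and $1/\Delta=O(\log\log n/d)$. Together with $\mathbb E[g(e)]\ge1/9$, this proves (2). ∎

### 5.4 Correctness of the Algorithm

The full algorithm runs $O(\log n)$ *levels*. In each level it applies Algorithm 2 to every unfinished part. After the last level, it splits any part that is still unfinished into singletons.

*Proof of Theorem 2 (guarantees and number of calls).*

**Diameter.** Every output part is a singleton or a core. By Lemma 10 it has strong diameter at most $d$, whether or not the sampling procedures erred.

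**Number of levels.** CoreStep leaves unfinished parts of size at most $0.8N$. By Lemma 12, LightStep removes at least $N/6$ vertices with probability at least $1/5$. In that case all its parts have size at most $5N/6$.

So in each level, whatever happened before, the unfinished part containing a given vertex shrinks by a factor $5/6$ or is finished with probability at least $1/5$. By a Chernoff bound and a union bound, all parts are finished within $O(\log n)$ levels w.h.p.

**Cutting probability.** Consider first the idealized algorithm with no limit on the number of levels. Apply (2) at each level, conditioned on the earlier levels. The gains of $e$ sum to at most $\ln n$ in every execution. Hence
$$\Pr[e\text{ is cut}]=O\big(w(e)\log n\log\log n/d\big).$$
The actual algorithm differs from this one only if Lemma 5 or Lemma 6 errs, or if the levels run out. Only the integer parts of the random radii matter, and they can be sampled to any inverse-polynomial accuracy. For suitable constants, these differences add at most $n^{-c}$ to the probability.

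**Number of calls.** CoreStep makes $O(\tau^2)$ calls. LightStep makes $\tilde O(1)$ calls in each of its $L+1$ stages. The parts in a level are disjoint. One call can therefore serve all of them: delete the edges between parts, reverse the parts that require it, and merge the virtual sources. The total is $\tilde O(1)$ calls. ∎

### 5.5 Implementation in Various Models

Each vertex stores a sequence of $O(\log n)$-bit positions, one for each level. The lexicographic order of these sequences is the order of the parts. Apart from oracle calls, a step only samples vertices, counts vertices within a part, chooses a vertex of a part, and shares random values within a part. The following implementations complete the proof of Theorem 2.

**Sequential and Parallel Implementation.** Group the vertices by sorting. All operations outside the calls, including building the graph for each call, take $\tilde O(m+n)$ work and $\tilde O(1)$ span. Dijkstra's algorithm gives the sequential bound.

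**Distributed Implementation.** Before each level, split every unfinished part into its weakly connected components, ordered by least identifier. This cuts no edge and only decreases part sizes, so the analysis still applies.

The parts are now disjoint connected subgraphs of the network. Finding components, counting, choosing a vertex and broadcasting within all parts take $\tilde O(\sqrt n+D)$ rounds, by the simulation of contraction and consensus steps in [11, Theorem 17]. An edge that is absent from a call receives a weight larger than every radius in use. There are $\tilde O(1)$ calls and aggregation steps in total.

**Quantum Query Implementation.** The vertex labels are stored classically. A query to the graph of a call is answered with $O(1)$ queries to $G$. No other operation reads an edge. The output is the ordered partition, which takes $\tilde O(n)$ bits.

### 5.6 Open Problems

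Theorem 1 does not rule out a deterministic reduction in the PRAM or CONGEST model. It shows that such a reduction must access the edges in some further way, for example by summing over them. We do not know whether that is enough. We also do not know whether $\sqrt n$ is the right deterministic bound in the black-box model. Finally, Theorem 2 remains a factor $\log\log n$ above the loss asked for in [1].
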